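# BOUNDS ON THE LEAST NUMBER OF LOCAL MINIMIZERS IN THE QUADRATIC PROGRAM FOR GRAPH BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Krylyuk formulate graph bisection as a continuous quadratic program in which a number $s$ is added to the diagonal of the weight matrix. We study how few local minimizers this program can have when $s>1$ and the weights have absolute value at most one. Every graph on $n$ vertices yields at least $\exp(c\min\{n,\max(s,s^2/\ln n)\})$ strict local minimizers. Conversely, for every $s>1$ and every even $n$, some graph with weights in $[0,1]$ yields at most $\exp(Cs^2\ln\ln 3s)$ local minimizers, a bound independent of $n$. Here $c$ and $C$ are positive absolute constants. Hence, for $s=n^\alpha$ with $0<\alpha\le 1/2$, the least number is $\exp(s^{2+o(1)})$. The same is true for unweighted graphs when $1/4\le\alpha\le1/2$.

**Key words.** graph partitioning, quadratic programming, local minimizers, diagonal perturbation, Morse index, friendly partitions

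**AMS subject classifications.** 90C20, 90C27, 90C35, 05C70, 58E05

## 1. Introduction.

This paper concerns the number of local minimizers of the quadratic program

$$\begin{array}{rl}\text{minimize}& f(\mathbf x)=(\mathbf 1-\mathbf x)^{\mathsf T}(\mathbf A+s\mathbf I)\mathbf x\\ \text{subject to}&\mathbf 0\le\mathbf x\le\mathbf 1,\quad l\le\mathbf 1^{\mathsf T}\mathbf x\le u.\end{array}\tag{1}$$

Throughout, $\mathbf A$ is the symmetric weight matrix of a graph on $n\ge2$ vertices, scaled so that $|a_{ij}|\le1$, with $a_{ii}=0$. The bounds $0\le l\le u\le n$ are integers. The case $l=u=n/2$ is the *bisection program*.

Hager and Krylyuk [11, Theorem 2.1 and Corollary 2.2] prove that (1) is an exact formulation of the min-cut problem when $s\ge1$, and that all its local minimizers are 0/1 vectors when $s>1$. Their reason for preferring a small diagonal to one that makes $f$ concave is that it creates fewer local minimizers. They observe that every feasible 0/1 vector becomes a local minimizer as $s\to\infty$, and they compute the growth of the count for one graph on 20 vertices. We ask how much of this growth is forced for every graph, and how far a small diagonal can reduce the count.

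Let $L(n,s)$ be the least number of local minimizers of the bisection program among graphs with $n$ vertices and weights in $[0,1]$. We prove that, for even $n$ and $s>1$,

$$c\min\Big\{n,\ \max\Big(s,\frac{s^2}{\ln n}\Big)\Big\}\ \le\ \ln L(n,s)\ \le\ Cs^2\ln\ln 3s.\tag{2}$$

The lower bound also holds for signed weights and for all bounds with $l+u=n$. For fixed $s$ and large $n$, the graphs in the upper bound can be chosen so that almost every bisection becomes a local minimizer once $s$ is raised far enough to make $f$ concave. Thus the device of [11] can reduce the count from $(1-o(1))\binom n{n/2}$ to a constant.

Related work falls into four groups.

(a) Optimality conditions for (1) and its generalizations appear in [10], [11], and [12]. They test a given point but do not count minimizers.

(b) For Gaussian weights and for random graphs, locally optimal partitions are counted in [1], [9], and [16]. The counts are exponential in $n$, and the arguments rely on the randomness of the instance.

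(c) A bisection with sign vector $\mathbf z$ is a local minimizer if $\|\mathbf{Az}\|_\infty<s$. Discrepancy theory [17] therefore supplies many local minimizers once $s$ exceeds a multiple of $\sqrt n$. Below that scale there may be no such $\mathbf z$, and this is the range of interest in (2).

(d) A theorem of Stiebitz [19] implies that every graph has a partition into two nonempty sets in which each vertex $i$ has at least $(\deg i-2)/2$ neighbors in its own set. Corollary 4.2 counts such partitions when 2 is replaced by $s$.

For $s=o(\sqrt n)$, we know of no earlier lower bound that holds for all graphs and grows with $s$.

A search near an optimal partition cannot prove the lower bound, since there may be no other local minimizer nearby. Instead, we use the symmetry $\mathbf x\mapsto\mathbf 1-\mathbf x$ to find a saddle point of prescribed index for an auxiliary cost function. The index forces this point to be fractional enough to have many roundings, yet so nearly integral that rounding changes the gradient very little.

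The paper is organized as follows. Section 2 converts nearly stationary points into local minimizers. Section 3 constructs the saddle point, and section 4 proves the lower bound. The graphs with few local minimizers are constructed in section 5. Section 6 treats unweighted graphs and describes the gaps that remain.

## 2. Nearly stationary points.

Let $P$ be the feasible set of (1), and let $P(\mathbf x)$ be the smallest face of $P$ containing $\mathbf x$. An unsubscripted norm is the Euclidean norm or the associated operator norm. The gradient of the cost is $\nabla f(\mathbf x)=(\mathbf A+s\mathbf I)(\mathbf 1-2\mathbf x)$.

We call $\mathbf x\in P$ *$\eta$-stationary* if there is a vector $\mathbf e$ with $\|\mathbf e\|_\infty\le\eta$ such that

$$(\mathbf A(\mathbf 1-2\mathbf x)+\mathbf e)^{\mathsf T}(\mathbf w-\mathbf x)\ge0\quad\text{for all }\mathbf w\in P.$$

**Lemma 2.1.** *Suppose that $\mathbf x$ is $\eta$-stationary and that $\mathbf y\in P(\mathbf x)$ is a 0/1 vector with $\eta+2\|\mathbf A(\mathbf y-\mathbf x)\|_\infty<s$. Then $\mathbf y$ is a strict local minimizer of* (1).

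*Proof.* Let $\mathbf g=\mathbf A(\mathbf 1-2\mathbf x)+\mathbf e$. The linear function $\mathbf g^{\mathsf T}\mathbf w$ attains its minimum over $P$ at $\mathbf x$, hence throughout $P(\mathbf x)$, and hence at $\mathbf y$. We have

$$\nabla f(\mathbf y)=\mathbf g+\big[s(\mathbf 1-2\mathbf y)-\mathbf e-2\mathbf A(\mathbf y-\mathbf x)\big].$$

Component $i$ of the bracket is positive if $y_i=0$ and negative if $y_i=1$. Thus, for some $\delta>0$, $\nabla f(\mathbf y)^{\mathsf T}(\mathbf w-\mathbf y)\ge\delta\|\mathbf w-\mathbf y\|_1$ for all $\mathbf w\in P$. Near $\mathbf y$, this dominates the quadratic term of $f$. ∎

The next lemma is known. It is the randomized form, due to Srinivasan [18], of the rounding step in [2] and [11].

**Lemma 2.2.** *For each $\mathbf x\in P$, there is a random 0/1 vector $\mathbf Y\in P(\mathbf x)$ with $\mathbb E\mathbf Y=\mathbf x$ and $|\mathbf 1^{\mathsf T}(\mathbf Y-\mathbf x)|<1$ such that*

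$$\mathbb E\prod_i\ell_i(Y_i)\le\prod_i\ell_i(x_i)\tag{3}$$

*whenever the $\ell_i$ are affine, nonnegative on $[0,1]$, and either all nondecreasing or all nonincreasing.*

*Proof.* While two components $i$ and $j$ are fractional, consider the longest segment of the cube on which only these two components vary and their sum is fixed. Move to one of its endpoints, with probabilities that preserve the mean. The product in (3) is concave on this segment, so its expectation does not increase.

If a single fractional component remains, round it while preserving the mean. The product is affine in that component, and the result is feasible because $l$ and $u$ are integers. Finally, a random point of $P$ with mean $\mathbf x$ lies in $P(\mathbf x)$. ∎

We measure how fractional a point is in two ways. Let $\rho_i=x_i(1-x_i)$, and define

$$R(\mathbf x)=\sum_i\rho_i,\qquad W(\mathbf x)=\sum_i\omega(x_i),\qquad \omega(t)=t(1-t)\Big(\ln\frac1{t(1-t)}\Big)^{3/2},$$

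with $\omega(0)=\omega(1)=0$.

Two consequences of (3) will be needed. First, apply (3) separately to the ones and to the zeros of a 0/1 vector $\mathbf y$. Multiplying the two bounds gives

$$\Pr(\mathbf Y=\mathbf y)^2\le\prod_{y_i=1}x_i\prod_{y_i=0}(1-x_i)\le\prod_i(1-\rho_i)\le e^{-R(\mathbf x)}.\tag{4}$$

Second, let $\mathbf b\in[0,1]^n$ and $|\theta|\le1$. Take $\ell_i(t)=1+(e^{\theta b_i}-1)t$, and use $e^t\le1+t+t^2$ for $|t|\le1$. This gives

$$\mathbb E\,e^{\theta\mathbf b^{\mathsf T}(\mathbf Y-\mathbf x)}\le\prod_i\mathbb E\,e^{\theta b_i(Y_i-x_i)}\le e^{\theta^2R(\mathbf x)}.\tag{5}$$

## 3. Saddle points of prescribed index.

We begin with a standard principle from the critical point theory of even functions. See [13] for related estimates of the index at a min-max point.

**Lemma 3.1.** *Let $\Phi$ be a smooth even function on a bounded, open, symmetric convex subset of $\mathbf R^N$, tending to $+\infty$ at the boundary. Suppose that its Hessian at the origin has at least $k+1$ negative eigenvalues, where $k\ge1$. Then $\Phi$ has a critical point at which the Hessian has at most $k$ negative eigenvalues and at least $k$ nonpositive eigenvalues.*

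*Proof.* There is a small round $k$-sphere $S$, centered at the origin, on which $\Phi<\Phi(\mathbf 0)$. Choose a regular value $b$ with $\max_S\Phi<b<\Phi(\mathbf 0)$. The set $\{\Phi\le b\}$ omits the origin, so identifying antipodal points turns it into a compact manifold $M$ with boundary. The composition

$$\mathbf{RP}^k=S/\{\pm1\}\longrightarrow M\longrightarrow\mathbf{RP}^{N-1}$$

is a linear embedding of projective spaces, which is nonzero on $H_k(\,\cdot\,;\mathbf Z_2)$. Hence $H_k(M;\mathbf Z_2)\ne0$.

There are no critical points near $\partial M$. By [15, Corollary 6.8] and a cutoff, $\Phi$ is therefore a $C^2$ limit of Morse functions on $M$ that equal $\Phi$ near $\partial M$ and are less than $b$ in the interior. For each such function, $M$ has the homotopy type of a complex with one $i$-cell for each critical point of index $i$ [15, Theorem 3.5]. Each function thus has a critical point of index $k$. Any limit point of these critical points has the stated property. ∎

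We apply the lemma to a cost whose perturbation is convex near the vertices of the cube and concave far from them. In both regions, we count eigenvalues by means of the Frobenius norm, as is customary in rank estimates for perturbed identity matrices [3].

**Proposition 3.2.** *Suppose that $l+u=n$. Let $k\ge1$ be an integer with $n>8k$, and let $\sigma\ge8\sqrt k$. Then there is a $50\sigma$-stationary point $\mathbf x$ such that $R(\mathbf x)\le2k$ and*

$$R(\mathbf x)\ge k\quad\text{or}\quad W(\mathbf x)\ge\tfrac12\sigma\sqrt k.\tag{6}$$

*Proof.* Define $\varphi$ on $[0,1]$ by $\varphi''=1/\omega$ and $\varphi(0)=\varphi(1)=0$. It is symmetric about $1/2$, and

$$|\varphi'|\le\int_0^{1/2}\frac{2\,dt}{t(\ln(1/t))^{3/2}}=\frac4{\sqrt{\ln2}}<5.$$

Thus $\varphi$ is $C^1$ on $[0,1]$ and smooth on $(0,1)$, and $|\varphi(t)|\le10t(1-t)$.

Choose a smooth function $\chi:\mathbf R\to[0,1]$ that equals 1 on $(-\infty,1]$, equals 0 on $[2,\infty)$, and satisfies $|\chi'|\le2$. Writing $R=R(\mathbf x)$, set

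$$\psi(\mathbf x)=\chi(R/k)\sum_i\varphi(x_i)+(1-\chi(R/k))R.$$

Wherever $\chi'(R/k)\ne0$, we have $|\sum_i\varphi(x_i)-R|\le11R\le22k$. Since $\|\nabla R\|_\infty\le1$, it follows that

$$\|\nabla\psi\|_\infty\le5+\frac2k\cdot22k<50.\tag{7}$$

Let $\beta(\mathbf x)=-\sum_j\ln h_j(\mathbf x)$. Here the $h_j$ are the functions $x_i$ and $1-x_i$, together with $\mathbf 1^{\mathsf T}\mathbf x-l$ and $u-\mathbf 1^{\mathsf T}\mathbf x$ when $l<u$. For $0<\epsilon<\sigma/(2n^2)$, consider

$$\Phi_\epsilon(\mathbf x)=(\mathbf 1-\mathbf x)^{\mathsf T}\mathbf{Ax}+\sigma\psi(\mathbf x)+\epsilon\beta(\mathbf x)$$

on the relative interior of $P$. Because $l+u=n$, this function is even about the center $\frac12\mathbf 1$. Its Hessian is understood to be restricted to the directions of $P$. We examine it in two regions.

*If $R(\mathbf x)>2k$, then the Hessian has at least $k+1$ negative eigenvalues.* The indices with $\rho_i<1/n$ contribute less than 1 to $R$, and every $\rho_i$ is at most $1/4$. Hence there is a set $I$ of $4k$ indices with $\rho_i\ge1/n$. Near $\mathbf x$ we have $\psi=R$. If $\mathbf v\ne\mathbf 0$ is supported on $I$ and $\mathbf 1^{\mathsf T}\mathbf v=0$, then

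$$\mathbf v^{\mathsf T}\nabla^2\Phi_\epsilon\mathbf v\le-2\mathbf v^{\mathsf T}\mathbf{Av}-(2\sigma-2n^2\epsilon)\|\mathbf v\|^2<-2\mathbf v^{\mathsf T}\mathbf{Av}-\sigma\|\mathbf v\|^2.$$

The squared eigenvalues of the principal submatrix $\mathbf A_I$ sum to at most $16k^2$. So at most $64k^2/\sigma^2\le k$ of its eigenvalues lie below $-\sigma/2$. The Hessian is therefore negative definite on a space of dimension at least $3k-1\ge k+1$.

*If $R(\mathbf x)<k$ and the Hessian has at least $k$ nonpositive eigenvalues, then $W(\mathbf x)\ge\frac12\sigma\sqrt k$.* Let $\boldsymbol\Omega$ be the diagonal matrix with entries $\omega(x_i)$. Since $\beta$ is convex, the Hessian dominates $\sigma\boldsymbol\Omega^{-1}-2\mathbf A$. Hence $\boldsymbol\Omega^{1/2}\mathbf A\boldsymbol\Omega^{1/2}$ has $k$ eigenvalues that are at least $\sigma/2$, and

$$\frac{k\sigma^2}4\le\sum_{i,j}a_{ij}^2\,\omega(x_i)\omega(x_j)\le W(\mathbf x)^2.$$

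At the center, $R=n/4>2k$. By the first assertion, Lemma 3.1 applies and gives a critical point $\mathbf x_\epsilon$. The first assertion then shows that $R(\mathbf x_\epsilon)\le2k$, and the second shows that $\mathbf x_\epsilon$ satisfies (6).

For every $\mathbf w\in P$, criticality gives

$$\big(\mathbf A(\mathbf 1-2\mathbf x_\epsilon)+\sigma\nabla\psi(\mathbf x_\epsilon)\big)^{\mathsf T}(\mathbf w-\mathbf x_\epsilon)=\epsilon\sum_j\Big(\frac{h_j(\mathbf w)}{h_j(\mathbf x_\epsilon)}-1\Big)\ge-(2n+2)\epsilon.$$

Let $\mathbf x$ be a limit point of $\mathbf x_\epsilon$ as $\epsilon\to0$. The functions $R$, $W$, and $\nabla\psi$ are continuous on $P$. By (7), $\mathbf x$ has all the required properties. ∎

## 4. A lower bound for every graph.

**Theorem 4.1.** *If $|a_{ij}|\le1$, $l+u=n$, and $s>1$, then the number $\mathcal N$ of strict local minimizers of* (1) *satisfies*

$$\ln\mathcal N\ge10^{-7}\min\Big\{n,\ \max\Big(s,\frac{s^2}{\ln n}\Big)\Big\}.$$

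*Proof.* The global minimizers are 0/1 vectors by [11], so they are strict. They occur in pairs $\mathbf y$, $\mathbf 1-\mathbf y$, so $\mathcal N\ge2$. Define

$$k=\big\lfloor10^{-6}\min\{n,\max(s,s^2/\ln n)\}\big\rfloor.$$

It suffices to prove that

$$\mathcal N\ge\tfrac14e^{k/2}.\tag{8}$$

Indeed, (8) gives $\mathcal N^4\ge8\mathcal N\ge e^{(k+1)/2}$, which implies the theorem. We may assume that $k\ge1$, and hence that $n\ge10^6$.

Set $\sigma=s/100$. The definition of $k$ shows that

$$\sigma\ge10\sqrt{k\ln n}\ \ \text{if }s\ge40\ln n,\qquad \sigma\ge250k\ \ \text{if }s<40\ln n.\tag{9}$$

In either case, Proposition 3.2 provides an $(s/2)$-stationary point $\mathbf x$. Write $R=R(\mathbf x)$ and $W=W(\mathbf x)$, and let $\mathbf Y$ be the rounding in Lemma 2.2. By Lemma 2.1, a 0/1 vector $\mathbf y\in P(\mathbf x)$ is a strict local minimizer whenever

$$\|\mathbf A(\mathbf y-\mathbf x)\|_\infty<s/4.\tag{10}$$

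Let $\mathcal F$ be the set of indices of the fractional components of $\mathbf x$, and let $q=|\mathcal F|$. By (6), $q\ge1$. Since $\omega(x_i)\le2\sqrt{\rho_i}$, the indices with $\rho_i<q^{-2}$ contribute at most 2 to $W$. Therefore,

$$W\le2+\sqrt{2\ln q}\,\sum_{i\in\mathcal F}\rho_i\ln\frac1{\rho_i}\qquad\text{and}\qquad W\le2+R(2\ln q)^{3/2}.\tag{11}$$

*Case* 1: $s\ge40\ln n$. Apply (5) with $\theta=\pm40(\ln n)/s$. Since $R\le2k$, we have $\theta^2R\le\ln n$. Hence, for each $\mathbf b\in[0,1]^n$,

$$\Pr\big(|\mathbf b^{\mathsf T}(\mathbf Y-\mathbf x)|\ge s/8\big)\le2n^{-4}.$$

Use this for the positive and negative parts of each row of $\mathbf A$. It follows that $\mathbf Y$ violates (10) with probability at most $4n^{-3}\le1/n$. Conditioning on whether (10) holds, we bound the Shannon entropy of $\mathbf Y$ by

$$\operatorname{Ent}(\mathbf Y)\le\ln2+\ln\mathcal N+\tfrac1n\ln2^n=\ln(4\mathcal N).$$

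For a bound in the other direction (compare [5]), take logarithms and expectations in the first inequality of (4). This gives

$$2\operatorname{Ent}(\mathbf Y)\ge\sum_{i\in\mathcal F}\Big(x_i\ln\frac1{x_i}+(1-x_i)\ln\frac1{1-x_i}\Big)\ge\sum_{i\in\mathcal F}\rho_i\ln\frac1{\rho_i}.$$

If $R\ge k$, the last sum is at least $k$, because $\rho_i\le1/4$. Otherwise, (6) and (9) give $W\ge5k\sqrt{\ln n}$, and (11) again shows that the sum is at least $k$. This proves (8).

*Case* 2: $s<40\ln n$ *and* $R\ge k$. By (9), every $\mathbf y$ with $\|\mathbf y-\mathbf x\|_1\le8k$ satisfies (10). Since $\mathbb E\|\mathbf Y-\mathbf x\|_1=2R\le4k$, the vector $\mathbf Y$ lies within this distance with probability at least $1/2$. By (4), no outcome has probability greater than $e^{-k/2}$. This proves (8).

*Case* 3: $s<40\ln n$ *and* $R<k$. Here (6) and (9) give $W\ge2+27k^{3/2}$. Let $j=\lceil R\rceil$, so that $1\le j\le k$. By (11), $\ln q\ge\frac92kj^{-2/3}$. Also, $\ln2j\le2j^{1/3}\le2kj^{-2/3}$. Therefore,

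$$\Big(\frac q{2j}\Big)^j\ge e^k.\tag{12}$$

Let $t=\sum_{i\in\mathcal F}x_i$. After replacing $\mathbf x$ by $\mathbf 1-\mathbf x$ if necessary, we have $R\le t\le q/2$.

Every 0/1 vector that agrees with $\mathbf x$ outside $\mathcal F$ and has $\lceil t\rceil$ ones in $\mathcal F$ belongs to $P(\mathbf x)$. One such vector $\mathbf y$ satisfies $\|\mathbf y-\mathbf x\|_1\le2R+1$. To obtain it, take an outcome of $\mathbf Y$ within distance $2R$ of $\mathbf x$, and change one zero in $\mathcal F$ to a one if necessary.

Remove $j$ fixed ones of $\mathbf y$ from $\mathcal F$. This leaves $q-\lceil t\rceil+j\ge q/2$ zeros in $\mathcal F$. Change any $j$ of these zeros to ones. By (12), we obtain at least $e^k$ distinct points of $P(\mathbf x)$. All of them are within $\ell_1$ distance $2R+1+2j\le8k$ of $\mathbf x$, so all satisfy (10). This proves (8). ∎

Taking $l=0$ and $u=n$ gives a purely combinatorial statement.

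**Corollary 4.2.** *Let $s>1$. Every simple graph on $n\ge2$ vertices has at least $\exp(10^{-7}\min\{n,\max(s,s^2/\ln n)\})$ two-colorings in which each vertex $i$ has at least $(\deg i-s)/2$ neighbors of its own color. The same bound holds with "the other color" in place of "its own color."*

*Proof.* Let $\mathbf A$ be the adjacency matrix or its negative. At a 0/1 local minimizer $\mathbf y$ over the cube, the first-order conditions say that $\mathbf z=2\mathbf y-\mathbf 1$ satisfies $z_i(\mathbf{Az})_i\ge-s$ for every $i$. ∎

*Remark* 4.1. The hypothesis $l+u=n$ cannot be dropped. Suppose that $l=u=m<n/2$. Let $\mathbf b$ be a 0/1 vector with $m$ zeros, and set $a_{ij}=(b_i+b_j)/2$ for $i\ne j$. Up to a term independent of $i$, component $i$ of $\nabla f(\mathbf x)$ is

$$\tfrac12(n-2m)b_i+(s-b_i)(1-2x_i).$$

If $1<s<(n-2m)/4$, every component with $b_i=1$ exceeds every component with $b_i=0$. Hence $\mathbf 1-\mathbf b$ is the only local minimizer.

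## 5. An example.

From now on, $l=u=n/2$. If $s>1$ and $\mathbf y$ is a local minimizer, then $\mathbf z=2\mathbf y-\mathbf 1$ is a sign vector with $\mathbf 1^{\mathsf T}\mathbf z=0$. The first-order conditions provide a scalar $\lambda$ such that

$$z_i((\mathbf{Az})_i+\lambda)\ge-s\quad\text{for all }i.\tag{13}$$

A natural candidate for a graph with few local minimizers is the union of two cliques of odd order $n/2$. If a bisection splits the cliques, and $\mu$ is the sum of the signs in one of them, then (13) forces $|\mu|\le s-1$. Since $\mu$ is odd, only the two optimal sign vectors survive for $1<s<2$. For $s>2$, however, all the exponentially many bisections with $|\mu|=1$ are local minimizers. The following construction works for every $s>1$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every $s>1$ and every even $n$, some graph with weights in $[0,1]$ has at most $\exp(Cs^2\ln\ln3s)$ local minimizers in its bisection program.*

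The graph consists of a core with $O(s^2)$ vertices and a bulk whose weights come from a matrix of rank $O(s^2)$. The core prevents the gradient from being small throughout the bulk. The bulk then amplifies the gradient until few vertices have any choice of side.

*Proof.* Let $d$ be a power of two with $C_0s^2\le d<2C_0s^2$. Here $C_0$, and $C_1$ below, are sufficiently large absolute constants. If $n<C_1d$, the trivial bound $2^n$ suffices. We therefore assume that $n\ge C_1d$.

*Step* 1: *a distribution on* $\mathbf R^d$. Index the coordinates by the field $\mathbf F_d$, and let $\operatorname{Tr}$ be the trace to $\mathbf F_2$. Let $\mathcal T$ consist of the $d^2$ sign vectors

$$\tau_\xi=(-1)^{\operatorname{Tr}(a\xi^3+b\xi)},\qquad a,b\in\mathbf F_d.$$

This is the familiar sample space obtained from BCH codes [4]. Let $\mathbf S$ be the diagonal matrix with entries $(-1)^{\operatorname{Tr}\xi^5}$.

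Weil's bound [14, Theorem 5.38] states that $|\sum_\xi(-1)^{\operatorname{Tr}g(\xi)}|\le(\deg g-1)\sqrt d$ for a polynomial $g$ of odd degree. Hence

$$|\boldsymbol\tau^{\mathsf T}\mathbf S\boldsymbol\tau'|\le4\sqrt d\quad\text{for all }\boldsymbol\tau,\boldsymbol\tau'\in\mathcal T.\tag{14}$$

In particular, $|\operatorname{tr}\mathbf S|\le4\sqrt d$. The set $K=\{\xi:S_{\xi\xi}=1\}$ therefore satisfies $d/4\le|K|<d$.

Let $\boldsymbol\tau$ be uniform on $\mathcal T$. Then $\mathbb E\boldsymbol\tau\boldsymbol\tau^{\mathsf T}=\mathbf I$. A product of four coordinates has nonzero mean only if $\sum\xi_i=\sum\xi_i^3=0$. These equations imply $(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)=0$, so the indices are equal in pairs. Thus $\mathbb E(\boldsymbol\tau^{\mathsf T}\mathbf w)^4\le3\|\mathbf w\|^4$, and the Paley–Zygmund inequality gives

$$\Pr\big(|\boldsymbol\tau^{\mathsf T}\mathbf w|\ge\|\mathbf w\|/2\big)\ge3/16.\tag{15}$$

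Now define

$$\mathbf r=\sum_{i\ge1}\frac{\alpha_i\boldsymbol\tau_i}{i(i+1)},$$

where the $\alpha_i$ are uniform on $[-1,1]$, the $\boldsymbol\tau_i$ are uniform on $\mathcal T$, and all are independent. The vector $\mathbf r$ lies in the convex hull of $\mathcal T\cup-\mathcal T$. It has mean zero and covariance $\kappa\mathbf I$, where $\kappa\in(0,1)$ is an absolute constant. Moreover,

$$\mathbf r^{\mathsf T}\mathbf w\ \text{ has density at most }60/\|\mathbf w\|\ \text{ for each }\mathbf w\ne\mathbf 0.\tag{16}$$

To see this, let $i$ be the first index for which $\boldsymbol\tau_i$ satisfies the inequality in (15). Given all the variables except $\alpha_i$, the density is at most $i(i+1)/\|\mathbf w\|$. The index $i$ is geometric, so $\mathbb E\,i(i+1)\le2(16/3)^2<60$.

*Step* 2: *the graph.* Let $N=n-|K|$, and draw independent copies $\mathbf r_1,\dots,\mathbf r_N$ of $\mathbf r$. Independently, let $\mathbf G=\gamma(\mathbf Z+\mathbf Z^{\mathsf T})$, where $\mathbf Z$ is a $d\times d$ matrix of independent standard normal variables and $\gamma=1/(10\sqrt{d\ln d})$. Each of the following events has probability at least $0.9$:

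(E1) $\|\mathbf G\|\le1/4$, and $|\boldsymbol\tau^{\mathsf T}\mathbf G\boldsymbol\tau'|\le\sqrt d$ for all $\boldsymbol\tau,\boldsymbol\tau'\in\mathcal T$.

(E2) For every slab $\{\mathbf v:a\le\mathbf v^{\mathsf T}\mathbf w\le b\}$, the fraction of the $\mathbf r_j$ in the slab differs from its probability by at most $1/20$.

For (E1), use $\mathbb E\|\mathbf Z\|\le2\sqrt d$ and a union bound over $d^4$ centered normal variables of standard deviation at most $2\gamma d$. For (E2), use the theorem of Vapnik and Chervonenkis [20]: for a class of VC dimension $V$, a sample of size $O(V)$ achieves any fixed accuracy, uniformly over the class, with any fixed confidence. Slabs have $V=O(d)$.

Set $\boldsymbol\Lambda=(\mathbf S+\mathbf G)/(5\sqrt d)$. The vertex set is the disjoint union of the core $K$ and the bulk $\{1,\dots,N\}$. Define a symmetric matrix $\mathbf B$ by

$$b_{jj'}=\mathbf r_j^{\mathsf T}\boldsymbol\Lambda\mathbf r_{j'}\quad(j\ne j'\text{ in the bulk}),\qquad b_{j\xi}=(\mathbf r_j)_\xi\quad(\xi\in K),$$

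with zeros on the diagonal and within the core. Under (E1), (14) gives $|\mathbf r_j^{\mathsf T}\boldsymbol\Lambda\mathbf r_{j'}|\le1$, even when $j=j'$. The weights

$$a_{ii'}=(1+b_{ii'})/2\qquad(i\ne i')$$

then lie in $[0,1]$.

Given a sign vector $\mathbf z$, let $\boldsymbol\zeta\in\mathbf R^d$ agree with $\mathbf z$ on $K$ and vanish elsewhere, and put

$$\mathbf p=\sum_{j=1}^Nz_j\mathbf r_j,\qquad\mathbf w=\boldsymbol\zeta+\boldsymbol\Lambda\mathbf p.\tag{17}$$

*Step* 3: *the size of* $\mathbf w$. Assume (E1) and (E2), and let $\mathbf z$ correspond to a local minimizer. Since $\mathbf 1^{\mathsf T}\mathbf z=0$, we have $2\mathbf{Az}=\mathbf{Bz}-\mathbf z$. After doubling $\lambda$, (13) yields

$$z_j(\mathbf r_j^{\mathsf T}\mathbf w+\lambda)\ge-2s\quad(1\le j\le N),\qquad z_\xi(p_\xi+\lambda)\ge-2s\quad(\xi\in K).\tag{18}$$

Each sign occurs on at least $0.4N$ bulk vertices. By Chebyshev's inequality and (E2), at least $0.7N$ bulk vertices have $|\mathbf r_j^{\mathsf T}\mathbf w|\le2\|\mathbf w\|$. Both signs occur among these, so

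$$|\lambda|\le2s+2\|\mathbf w\|.$$

Summing (18) over the core now gives $\boldsymbol\zeta^{\mathsf T}\mathbf p\ge-|K|(4s+2\|\mathbf w\|)$.

On the other hand, $\mathbf p=\boldsymbol\Lambda^{-1}(\mathbf w-\boldsymbol\zeta)$. Since $\|(\mathbf S+\mathbf G)^{-1}-\mathbf S\|\le1/3$ and $\boldsymbol\zeta^{\mathsf T}\mathbf S\boldsymbol\zeta=|K|$, we have

$$\boldsymbol\zeta^{\mathsf T}\mathbf p\le5\sqrt d\,\Big(\tfrac43\sqrt{|K|}\,\|\mathbf w\|-\tfrac23|K|\Big).$$

Combining these bounds with $|K|\ge d/4$ gives $\frac{10}3\sqrt d\le\frac{46}3\|\mathbf w\|+4s$. For large $C_0$, it follows that

$$\|\mathbf w\|\ge\sqrt d/6\ge1200s.$$

By (16) and (E2), at most $N/4$ bulk vertices have $|\mathbf r_j^{\mathsf T}\mathbf w+\lambda|\le\|\mathbf w\|/600$. For all the others, (18) forces $z_j$ to be the sign of $\mathbf r_j^{\mathsf T}\mathbf w+\lambda$. Summing over the bulk gives

$$\mathbf p^{\mathsf T}\mathbf w+\lambda\sum_{j=1}^Nz_j\ge\frac{3N}4\cdot\frac{\|\mathbf w\|}{600}-\frac N4\cdot2s\ge\frac{N\|\mathbf w\|}{1200}.$$

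Here $|\lambda|\le3\|\mathbf w\|$ and $|\sum_{j=1}^Nz_j|\le d$. For large $C_1$, we conclude that $\|\mathbf p\|\ge N/1500\ge20d$.

Since $\|\boldsymbol\zeta\|\le\sqrt d$, (17) shows that $\|\mathbf w\|$ lies between $\|\mathbf p\|/(10\sqrt d)$ and $\|\mathbf p\|/\sqrt d$. Also, $\|\mathbf p\|\le N\sqrt d$. Therefore,

$$\frac N{15000\sqrt d}\le\|\mathbf w\|\le N\qquad\text{and}\qquad\|\mathbf p\|\ge\sqrt d\,\|\mathbf w\|.\tag{19}$$

*Step* 4: *counting.* We use a first-moment computation of Kac–Rice type. Call a sign vector $\mathbf z$ with $\mathbf 1^{\mathsf T}\mathbf z=0$ *compatible* with $\mathbf v\in\mathbf R^d$ if

$$\mathbf r_j^{\mathsf T}\mathbf v\ge\mathbf r_{j'}^{\mathsf T}\mathbf v-4s\quad\text{for all bulk vertices with }z_j=1,\ z_{j'}=-1.$$

Let $X$ count the $\mathbf z$ that satisfy (19) and are compatible with their own vector $\mathbf w$. Under (E1) and (E2), $X$ bounds the number of local minimizers, by (18). We estimate $\mathbb EX$ without conditioning on these events.

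Let $\mathcal A$ be the annulus in (19), and fix $\mathbf v\in\mathcal A$. Apply the distribution function of $\mathbf r^{\mathsf T}\mathbf v$ to each $\mathbf r_j^{\mathsf T}\mathbf v$. This gives independent variables $U_j$, uniform on $[0,1]$. By (16), compatibility implies $U_j+\delta\ge U_{j'}$ whenever $z_j=1$ and $z_{j'}=-1$, where

$$\delta=240s/\|\mathbf v\|=O(d/N).$$

Suppose that $\mathbf z$ has $h$ positive signs in the bulk. Adding $\delta$ to the corresponding $U_j$ translates this event into the part of $[0,1+\delta]^N$ where $h$ specified coordinates are the largest. Its probability is thus at most $(1+\delta)^N/\binom Nh$. The signs on the core determine $h$. Hence the expected number of vectors compatible with $\mathbf v$ is at most

$$2^{|K|}(1+\delta)^N=e^{O(d)}.\tag{20}$$

Next, fix $\mathbf z$ and the $\mathbf r_j$, with $\mathbf p\ne\mathbf 0$. The vector $\mathbf{Gp}$ is normal with covariance $2\gamma^2(\|\mathbf p\|^2\mathbf I+\mathbf{pp}^{\mathsf T})$. By (17), the density of $\mathbf w$ is at most $(2\sqrt d/(\gamma\|\mathbf p\|))^d$. At a point $\mathbf v$ with $\|\mathbf p\|\ge\sqrt d\,\|\mathbf v\|$, this is at most $(2/(\gamma\|\mathbf v\|))^d$.

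Sum over $\mathbf z$, average over the $\mathbf r_j$, and use (20). Since the unit sphere has area at most $d(2\pi e/d)^{d/2}$, we obtain

$$\mathbb EX\le e^{O(d)}\Big(\frac2\gamma\Big)^d\int_{\mathcal A}\frac{d\mathbf v}{\|\mathbf v\|^d}\le e^{O(d)}(\gamma\sqrt d)^{-d}=e^{O(d)}(\ln d)^{d/2}.$$

With probability at least $0.7$, both (E1) and (E2) hold and $X\le10\,\mathbb EX$. Since $d=O(s^2)$, the theorem follows. ∎

We now compare this count with the count for the concave formulation.

**Corollary 5.2.** *Fix $s>1$, and let $n\to\infty$ through even values. The graphs in Theorem* 5.1 *can be chosen with the following additional property. If $s$ is replaced by any $t$ for which the cost is concave on $P$, then $(1-o(1))\binom n{n/2}$ of the feasible 0/1 vectors are strict local minimizers.*

*Proof.* Choose $\xi\notin K$. Let $\mathbf v$ vanish on the core, and let $v_j$ be $(\mathbf r_j)_\xi$ minus the average of these numbers over the bulk. Then $\mathbf 1^{\mathsf T}\mathbf v=0$ and $\|\mathbf v\|^2\le4N$.

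By the law of large numbers, $N^{-1}\sum_jv_j\mathbf r_j$ converges in probability to $\kappa$ times the $\xi$th unit vector. Under (E1), $\Lambda_{\xi\xi}\le-3/(20\sqrt d)$. We may therefore choose the graph so that, in addition, $\mathbf v^{\mathsf T}\mathbf{Av}\le-c_sN^2$, where $c_s>0$ depends only on $s$. Concavity then requires $t\ge c_sN/4$.

For a uniformly random bisection $\mathbf z$, Hoeffding's inequality, followed by conditioning on $\mathbf 1^{\mathsf T}\mathbf z=0$, gives

$$\Pr(\|\mathbf{Az}\|_\infty\ge t)\le2n(n+1)e^{-t^2/(2n)}=o(1).$$

Now apply Lemma 2.1, with $t$ in place of $s$, to the $0$-stationary point $\frac12\mathbf 1$. ∎

## 6. Unweighted graphs.

For adjacency matrices we use a different construction. It is based on the large sets of equiangular lines found by de Caen [8].

**Theorem 6.1.** *There is an absolute constant $C$ such that, for every $s>1$ and every even $n$, some simple unweighted graph has at most $\exp(C(s^2+\sqrt n)\ln n)$ local minimizers in its bisection program.*

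*Proof.* Let $d$ be the least power of four with $d\ge4s^2$ and $d^2\ge2n$. There are $d/2$ orthonormal bases of $\mathbf R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [6]. Choose $n$ of these vectors, $\mathbf v_1,\dots,\mathbf v_n$. Let $e_{ij}=1$ if $\mathbf v_i$ and $\mathbf v_j$ belong to the same basis, and let $e_{ij}=0$ otherwise. Define

$$q_{ij}=\tfrac12\big(\sqrt d\,\mathbf v_i^{\mathsf T}\mathbf v_j+e_{ij}+1\big).$$

The off-diagonal entries of $\mathbf Q$ are 0 or 1, and its diagonal entries equal $t=\sqrt d/2+1>s$. Thus $\mathbf A=\mathbf Q-t\mathbf I$ is an adjacency matrix. The vector $\mathbf 1$ and the columns of $\mathbf Q$ span a space $V$ of dimension at most $3d/2$.

At a local minimizer, (13) gives $z_i((\mathbf{Qz})_i+\lambda)\ge t-s>0$ for every $i$. Hence $V$ meets the open orthant with sign vector $\mathbf z$. A subspace of dimension $D$ meets at most $2\sum_{i<D}\binom{n-1}i\le2n^D$ open orthants [7]. Since $d=O(s^2+\sqrt n)$, the proof is complete. ∎

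Theorems 4.1, 5.1, and 6.1, together with the trivial bound $2^n$, determine the growth exponent.

**Corollary 6.2.** *For each fixed $\alpha>0$, as $n\to\infty$ through even values,*

$$\ln L(n,n^\alpha)=n^{\min\{2\alpha,1\}+o(1)}.$$

*For $\alpha\ge1/4$, the same formula holds when the minimum is restricted to unweighted graphs.*

Three gaps remain. For $\ln n\le s\le\sqrt n$, the two sides of (2) differ by a factor $O(\ln n\,\ln\ln3s)$. When $n$ is arbitrarily large compared with $s$, we have only placed $\ln L(n,s)$ between multiples of $s$ and $s^2\ln\ln3s$. Finally, we have not determined the exponent for unweighted graphs when $\alpha<1/4$.

## REFERENCES

[1] L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira, *Local optima of the Sherrington–Kirkpatrick Hamiltonian*, J. Math. Phys., 60 (2019), 043301.

[2] A. A. Ageev and M. I. Sviridenko, *Approximation algorithms for maximum coverage and max cut with given sizes of parts*, in Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 1610, Springer, Berlin, 1999, pp. 17–30.

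[3] N. Alon, *Perturbed identity matrices have high rank: Proof and applications*, Combin. Probab. Comput., 18 (2009), pp. 3–15.

[4] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986), pp. 567–583.

[5] N. Anari, S. Oveis Gharan, and C. Vinzant, *Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids*, Duke Math. J., 170 (2021), pp. 3459–3504.

[6] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, *$Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets*, Proc. London Math. Soc., 75 (1997), pp. 436–480.

[7] T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput., 14 (1965), pp. 326–334.

[8] D. de Caen, *Large equiangular sets of lines in Euclidean space*, Electron. J. Combin., 7 (2000), R55.

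[9] Y. Dandi, D. Gamarnik, and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality*, arXiv:2305.03591, 2023.

[10] W. W. Hager and J. T. Hungerford, *Optimality conditions for maximizing a function over a polyhedron*, Math. Program., 145 (2014), pp. 179–198.

[11] W. W. Hager and Y. Krylyuk, *Graph partitioning and continuous quadratic programming*, SIAM J. Discrete Math., 12 (1999), pp. 500–523.

[12] W. W. Hager, D. T. Phan, and H. Zhang, *An exact algorithm for graph partitioning*, arXiv:0912.1664, 2009.

[13] A. C. Lazer and S. Solimini, *Nontrivial solutions of operator equations and Morse indices of critical points of min-max type*, Nonlinear Anal., 12 (1988), pp. 761–775.

[14] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, Cambridge, 1997.

[15] J. Milnor, *Morse Theory*, Princeton University Press, Princeton, NJ, 1963.

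[16] D. Minzer, A. Sah, and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543, 2023.

[17] J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc., 289 (1985), pp. 679–706.

[18] A. Srinivasan, *Distributions on level-sets with applications to approximation algorithms*, in Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 588–597.

[19] M. Stiebitz, *Decomposing graphs under degree constraints*, J. Graph Theory, 23 (1996), pp. 321–324.

[20] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., 16 (1971), pp. 264–280.
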